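\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Value at Risk in Convex Bandits:\\ A Sharp Threshold in the Risk Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex bandits in which the decision maker measures risk by the Value at Risk (VaR), a quantile of the loss. The VaR of a random convex function is not convex. We therefore let the player's VaR at level $\alpha$ compete with the best VaR at a stricter level $\alpha/K$, and we determine how large $K$ must be. In dimension $d$ and for accuracy $\epsilon$, the threshold is $\min\{d,1/\epsilon\}$ up to logarithmic factors. Above it, an efficient algorithm needs $\tilde O(d^3/\alpha)$ rounds, with only polylogarithmic dependence on $1/\epsilon$. Below it, no algorithm succeeds in polynomially many rounds. The upper bound comes from a mistake bound for adversarial convex losses with one-point feedback: if some action exceeds a given tolerance $k$ times, the player exceeds it by more than $\epsilon$ only $\tilde O(dk+d^3)$ times. The guarantee for VaR extends to every mixture of quantiles, convex or not.
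\end{abstract}

\section{Introduction}

In the convex bandit problem a player chooses actions $x_1,\dots,x_T$ from a convex set $X\subset\R^d$. In round $t$ it observes only its own loss $f_t(x_t)$, where $f_t:X\to[0,1]$ is convex. Cardoso and Xu \cite{CX} introduced a risk-averse version, in which the functions are i.i.d.\ and the player minimizes the Conditional Value at Risk (CVaR). The CVaR of a random convex function is again convex, and their algorithms rely on this fact.

The applications that motivate their work often call for a different quantity. In their clinical trial, the concern is that a dose may harm $5\%$ of the patients. The most direct questions are then how many patients are harmed, and what level of harm can be ruled out for all but a fraction $\alpha$ of them. The second quantity is the Value at Risk $\VaR_\alpha$. It is also a standard risk limit in finance, and a bound on it is what Operations Research calls a chance constraint. Neither the number of harmed patients nor the VaR is a convex function of the action.

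The usual remedy is to give up something in the risk level. One looks for an action $\hat x$ such that
\begin{equation}\label{eq:goal}
\VaR_\alpha[f(\hat x,\xi)]\;\le\;\inf_{x\in X}\VaR_{\alpha/K}[f(x,\xi)]+\epsilon,
\end{equation}
where $f(\cdot,\xi)$ is the random loss and $K\ge1$. Minimizing a convex surrogate such as the hinge loss or the CVaR gives $K=O(1/\epsilon)$. This factor blows up as the accuracy improves. We ask whether $K$ can stay essentially fixed as $\epsilon\to0$ under bandit feedback, and what its smallest possible value is.

We make four contributions.
\begin{enumerate}
\item We prove a mistake bound for adversarial convex losses (Theorem \ref{thm:mistake}). Fix a tolerance $v$. If some action has loss above $v$ in only $k$ rounds, an efficient algorithm has loss above $v+\epsilon$ in only
\[
\tilde O\big(\min\{d,1/\epsilon\}\,k+d^3\big)
\]
rounds. The hidden factor is polylogarithmic in $T$ and $1/\epsilon$. So if some treatment is tolerated by every patient, only $\tilde O(d^3)$ patients exceed the tolerance by more than $1/T$.
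\item For i.i.d.\ losses we achieve \eqref{eq:goal} with $K=\tilde O(\min\{d,1/\epsilon\})$ in $\tilde O(d^3/\alpha)$ rounds (Theorem \ref{thm:var}). With $K=\tilde O(d)$, the VaR analogues of both regrets of \cite{CX} decay at rate $\tilde O(1/T)$ (Theorem \ref{thm:regret}). We need no strong convexity, smoothness or density assumption.
\item We show that this value of $K$ is optimal up to logarithmic factors, for every $\alpha\le1/2$ (Theorem \ref{thm:lower}). The lower bound applies to all algorithms that use polynomially many rounds, whatever their running time.
\item We extend the guarantee \eqref{eq:goal} to all mixtures of quantiles, with no coherence assumption (Theorem \ref{thm:general}).
\end{enumerate}

\section{Related Work}

Quantile objectives have been studied for finitely many arms \cite{YN,CMZ}, for hierarchical partitions of a continuous domain \cite{TGP}, and for Gaussian process models \cite{NDLJ}. These methods do not use convexity of the sampled losses, and discretizing $X$ costs a factor exponential in $d$. Cardoso and Xu \cite{CX} obtain polynomial dependence on $d$, with pseudo-regret $\tilde O(d^{16}/(\alpha^2\sqrt T))$ for CVaR. They also treat mixtures of CVaRs. All of these objectives are convex.

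When whole functions are observed, there are two classical routes to \eqref{eq:goal}. One is convex approximation \cite{NS}. The other is the scenario approach \cite{CC}, which minimizes the maximum of $O(d/\alpha)$ sampled functions and gives $K=O(d)$ with constant probability. The scenario approach evaluates each sampled function at many points, so it cannot be run with bandit feedback. We match its factor, up to logarithms, with one evaluation per function.

For risk-neutral convex bandits, the line of work \cite{FKM,AFHKR,BLE,LG,FHLM} has led to cumulative regret $\tilde O(d^{3/2}\sqrt T)$ against adversarial losses \cite{BJLR}. See \cite{RH,cubic} for recent progress on the exponent of $d$. Applied to the hinge loss $[f_t-v]_+$, the result of \cite{BJLR} bounds the number of losses above $v+\epsilon$ by $k/\epsilon+\tilde O(d^{3/2}\sqrt T/\epsilon)$. This gives \eqref{eq:goal} with $K=O(1/\epsilon)$ after $\tilde O(d^3/(\alpha\epsilon)^2)$ rounds. Thus the factor $1/\epsilon$ is not new. Better regret bounds would not remove it, since even with zero regret this reduction charges up to $1/\epsilon$ for each failure of the comparator.

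The closest earlier result is by Lee and Valiant \cite{LV}. They optimize star-convex functions with a cutting plane method based on a Gaussian smoothing of the logarithm of the objective, and we take the idea of the logarithm from them. Their stochastic version \cite[Section 1.5]{LV} allows i.i.d.\ functions that share a minimizer and a minimum value, and uses $\mathrm{poly}(d,1/\alpha,\ln(1/\epsilon))$ queries. In our terms, this is the case of a comparator that never fails. A union bound extends it to failure probabilities below the reciprocal of the number of queries, which corresponds to a factor $K$ polynomial in $d$, $1/\alpha$ and $\ln(1/\epsilon)$. We obtain the optimal factor, and our mistake bound allows adversarial losses.

Our update rule is essentially the Gaussian Newton step of Lattimore and Gy\"orgy \cite{LG}. We also follow them in tracking the distance to the comparator and the trace of the inverse covariance. The convex extension is from Fokkema et al.\ \cite{FHLM}, and restarts appear in \cite{BLE,FHLM,BJLR}. Those analyses use convexity of the function being smoothed, which fails for the logarithm. Theorem \ref{thm:gauss} is our replacement for it. Our lower bound hides the good action in a random direction, as in the lower bound of Risteski and Li \cite{RL} for approximately convex functions. The additional difficulty is that every sampled function must be convex, while the whole distribution of the observed loss must conceal the direction.

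\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $[a]_+=\max\{a,0\}$. The set $X$ is convex and compact, with $\mathbb B\subseteq X\subseteq r\mathbb B$. By John's theorem, every convex body has an affine image of this form with $r=d$. The notation $\tilde O$ hides absolute constants and polylogarithmic factors in $d$, $r$, $T$, $1/\alpha$, $1/\epsilon$ and $1/\delta$. Throughout, $\alpha,\epsilon,\delta\in(0,1)$.

\subsection{One-Point Estimation and Convex Extension}
Let $Z\sim N(0,I_d)$. If $\ell:\R^d\to\R$ is Lipschitz and $a:\R^d\to\R^d$ is affine, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E\ip{\nabla \ell(Z)}{a(Z)}=\E\big[\ell(Z)\big(\ip{a(Z)}{Z}-\operatorname{div}a\big)\big].
\end{equation}
The quantities $\ell(Z)Z$ and $\ell(Z)(ZZ^\top-I)$ are unbiased estimates of the gradient and Hessian at the origin of the Gaussian smoothing of $\ell$.

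Gaussian samples may fall outside $X$, so we extend the losses. For $\theta\in(0,1/2]$ let
\[
\pi(y):=\min\{s\ge1:\ y/s\in(1-\theta)X\}.
\]
The next lemma is a version of the extension in \cite{FHLM}. A short proof is in the appendix.

\begin{lemma}\label{lem:ext}
Let $g:X\to[0,1]$ be convex, and let $\bar g(y):=\pi(y)g(y/\pi(y))+(\pi(y)-1)/\theta$. Then $\bar g$ is convex and $(3/\theta)$-Lipschitz on $\R^d$. It equals $g$ on $(1-\theta)X$, and $\bar g(y)\ge g(y/\pi(y))$ for all $y$.
\end{lemma}

\subsection{Value at Risk}
For a random variable $Y$ let $\VaR_\alpha[Y]:=\inf\{v:\Prob(Y>v)\le\alpha\}$. This is nonincreasing in $\alpha$, and
\begin{equation}\label{eq:var}
\VaR_\alpha[Y]\le v\iff \Prob(Y>v)\le\alpha,\qquad\qquad \Prob(Y\ge \VaR_\alpha[Y])\ge\alpha .
\end{equation}
For a finite sequence, $\VaR_\alpha[\{y_t\}_{t=1}^T]$ denotes the VaR of its empirical distribution.

\section{Problem Setup}

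In round $t$ the player chooses $x_t\in X$, then incurs and observes $f_t(x_t)$. Each $f_t:X\to[0,1]$ is convex. We consider two environments.

In the \emph{adversarial} environment, $f_t$ may depend on everything that happened before round $t$, but not on the player's randomness in round $t$. The player is given a tolerance $v\in[0,1]$ and a margin $\epsilon$. Round $t$ is a \emph{mistake} if $f_t(x_t)>v+\epsilon$, and $N_T$ is the number of mistakes in $T$ rounds.

In the \emph{stochastic} environment, $f_t=f(\cdot,\xi_t)$ for i.i.d.\ $\xi_t$ with an unknown distribution. This is the model of \cite{CX} without the Lipschitz assumption. No tolerance is given. We write
\[
V_\alpha(x):=\VaR_\alpha[f(x,\xi)],\qquad V^*_\alpha:=\inf_{x\in X}V_\alpha(x).
\]
Following \cite{CX}, we distinguish the risk of the individual actions from the risk of the realized sequence of losses. For $K\ge1$, the pseudo-regret and the regret are
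\begin{align*}
\bar{\mathcal R}^K_T&:=\frac1T\sum_{t=1}^TV_\alpha(x_t)-V^*_{\alpha/K},\\
\mathcal R^K_T&:=\VaR_\alpha[\{f_t(x_t)\}_{t=1}^T]-\inf_{x\in X}\VaR_{\alpha/K}[\{f_t(x)\}_{t=1}^T].
\end{align*}

\section{A Gaussian Inequality for the Logarithm of a Convex Function}

Our algorithm takes Newton steps on $\ln(1+h)$, where $h$ is the excess loss in units of the margin. The logarithm compresses the range of the feedback, so that no round has much influence. It also retains a signal at every scale: if $h(w)=0$, convexity gives
\[
\ip{\nabla\ln(1+h)(z)}{z-w}\ge \frac{h(z)}{1+h(z)},
\]
which is at least $1/2$ whenever $h(z)\ge1$. The difficulty is that the smoothed Hessian can be indefinite. The next result controls the combined effect of the gradient and Hessian steps.

\begin{theorem}\label{thm:gauss}
Let $L$ exceed a sufficiently large absolute constant, and let $c=L^{-5/2}$. Let $h:\R^d\to[0,\infty)$ be convex and let $w\in\R^d$. Suppose that $d$, $\|w\|$, $h(w)$ and the Lipschitz constant of $h$ are all at most $e^{L/100}$. Let $\lambda\ge0$ satisfy $\lambda\|w\|\le L^{-3}$. For $Z\sim N(0,I_d)$ put
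\[
\ell=\min\{\ln(1+h(Z)),L\},\qquad m=\min\{h(Z),1\},
\]
\[
W=\ip wZ+\lambda\big(\ip wZ^2-\|w\|^2\big)-(1+c)\big(\|Z\|^2-d\big).
\]
Then
\[
\E[\ell W]\le \tfrac32\,h(w)-\tfrac25\,\E[m]+e^{-L/8}.
\]
\end{theorem}

The condition on $\lambda\|w\|$ involves no power of $d$, and this is what leads to the optimal factor. The proof, given in the appendix, uses convexity towards two points: $w$, and the minimizer of $h$ on a ball of radius $\sqrt L$. The extra weight $c$ in the last term of $W$ makes the coefficient of the second comparison nonnegative.

\section{Algorithm 1}

We now treat the adversarial environment. Let $C_0$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq:params}
\begin{gathered}
L=\Big\lceil C_0\ln\frac{2dTr}{\epsilon}\Big\rceil,\qquad R=dL^4,\qquad M=2R^3,\qquad \theta=\frac\epsilon2,\\
\eta=\frac1R,\qquad \lambda=\frac1{RL^3},\qquad \kappa=2\eta\lambda,\qquad \gamma=\frac1{Tr^2}.
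\end{gathered}
\end{equation}
Let $g_t:=[f_t-v-\theta]_+$ and $h_t:=\bar g_t/\theta$, where $\bar g_t$ is the extension of Lemma \ref{lem:ext}. The value $h_t(y)$ can be computed from the single observation $f_t(y/\pi(y))$.

The algorithm keeps a Gaussian distribution with mean $\mu$ and inverse covariance $P$. It starts a new \emph{phase} after every $M$ mistakes.

\begin{algorithm}[tbh]
\caption{}
\begin{algorithmic}
\STATE {\bfseries Input:} $X$, horizon $T$, tolerance $v$, margin $\epsilon$
\STATE Set $(\mu,P)\leftarrow(0,\gamma I)$
\FOR{$t=1,\dots,T$}
\STATE Sample $Z_t\sim N(0,I_d)$ and let $y_t=\mu+P^{-1/2}Z_t$
\STATE Play $x_t=y_t/\pi(y_t)$ and observe $f_t(x_t)$
\STATE Let $\ell_t=\min\{\ln(1+h_t(y_t)),L\}$
\STATE Let $\tilde\mu=\mu-\eta\ell_tP^{-1/2}Z_t$ and $\tilde P=P^{1/2}\big(I+\kappa\ell_t(Z_tZ_t^\top-I)\big)P^{1/2}$
\STATE Update $P\leftarrow\tilde P+\gamma I$ and $\mu\leftarrow(\tilde P+\gamma I)^{-1}\tilde P\tilde\mu$
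\IF{round $t$ is the $M$-th mistake of the current phase}
\STATE Reset $(\mu,P)\leftarrow(0,\gamma I)$ and start a new phase
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\kappa L\le1/2$, the matrix $\tilde P$ is positive definite, and $P\succeq\gamma I$ in every round. A round requires one evaluation of $\pi$ and a constant number of operations on $d\times d$ matrices.

\begin{theorem}\label{thm:mistake}
Fix $x\in X$ and let
\[
C_T(x):=\sum_{t=1}^T\min\Big\{\frac{[f_t(x)-v]_+}{\epsilon},\ dL^5\Big\}.
\]
In the adversarial environment, Algorithm 1 satisfies, with probability at least $1-\delta$,
\[
N_T\le160\,C_T(x)+2d^3L^{12}\log_2(2/\delta).
\]
Moreover, $\E[N_T]\le160\,\E[C_T(x)]+6d^3L^{12}$.
\end{theorem}

If $f_t(x)>v$ in only $k$ rounds, then $C_T(x)\le k\min\{1/\epsilon,dL^5\}$. The algorithm does not need to know $k$. When the functions are fixed in advance, $x$ can be the best action in hindsight.

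The proof is in the appendix, but the source of the factor $d$ is easy to describe. During a phase we keep the comparator within $R=\tilde O(d)$ standard deviations of the mean. In rounds where the comparator meets the tolerance, a potential function drops by about $\eta$ per expected mistake. In any other round it rises by $O(\eta RL)$ in expectation, because $\ell_t\le L$. So each failure of the comparator cancels the progress of $O(RL)$ mistakes.

\section{Algorithm 2}

In the stochastic environment we find the tolerance by bisection. To test a value $v$, we run Algorithm 1, pick one of its actions at random, and check that action on fresh samples. We pick an action rather than average them because the probability of a mistake is not convex.

Let $n$ be the smallest positive integer with $n\ge96d^3L^{12}/\alpha$, where $L$ is computed from \eqref{eq:params} with horizon $n$ and margin $\epsilon/2$. Then $L=O(\ln(2dr/(\alpha\epsilon)))$. Let
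\[
S=\lceil\log_2(2/\epsilon)\rceil,\qquad S'=\lceil\log_2(2S/\delta)\rceil,\qquad n'=\lceil12\ln(2SS'/\delta)/\alpha\rceil .
\]

\begin{algorithm}[tbh]
\caption{}
\begin{algorithmic}
\STATE {\bfseries Input:} $X$, risk level $\alpha$, accuracy $\epsilon$, failure probability $\delta$
\STATE Set $v_-\leftarrow0$, $v_+\leftarrow1$, $\hat x\leftarrow0$
\FOR{$i=1,\dots,S$}
\STATE Let $v=(v_-+v_+)/2$
\FOR{$j=1,\dots,S'$}
\STATE Run Algorithm 1 for $n$ rounds with tolerance $v$ and margin $\epsilon/2$
\STATE Draw a candidate uniformly from its $n$ actions and play the candidate $n'$ times
\STATE Accept the candidate if at most $\alpha n'/2$ of these losses exceed $v+\epsilon/2$
\ENDFOR
\IF{some candidate was accepted in this step}
\STATE Set $\hat x$ to that candidate and $v_+\leftarrow v$
\ELSE
\STATE Set $v_-\leftarrow v$
\ENDIF
\ENDFOR
\STATE Return $\hat x$ and play it in all remaining rounds
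\end{algorithmic}
\end{algorithm}

The following two theorems are our main positive results.

\begin{theorem}\label{thm:var}
Let $K_1=2560\min\{2/\epsilon,dL^5\}$. Algorithm 2 returns after $\tilde O(d^3/\alpha)$ rounds, and with probability at least $1-\delta$,
\[
V_\alpha(\hat x)\le V^*_{\alpha/K_1}+\epsilon .
\]
\end{theorem}

\begin{theorem}\label{thm:regret}
Run Algorithm 2 with inputs $(\alpha/4,\epsilon/2,\delta/3)$, and let $K=8K_1$, with $K_1$ computed for these inputs. With probability at least $1-\delta$,
\[
\bar{\mathcal R}^K_T\le\epsilon+\tilde O\Big(\frac{d^3}{\alpha T}\Big)
\qquad\text{and}\qquad
\mathcal R^K_T\le\epsilon+\tilde O\Big(\frac{d^3}{\alpha^2T}\Big).
\]
\end{theorem}

The choice $\epsilon=\delta=1/T$ gives $K=\tilde O(d)$, and both regrets then decay at rate $\tilde O(1/T)$. The proofs are in the appendix.

\section{A Matching Lower Bound}

The factor $\min\{d,1/\epsilon\}$ cannot be improved by more than logarithms, even for Lipschitz i.i.d.\ losses on the ball.

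\begin{theorem}\label{thm:lower}
Let $X=\mathbb B$, $\alpha\in(0,1/2]$ and $K\ge1$. Suppose that
\[
\min\{d,1/\epsilon\}\ \ge\ 2^{15}\,K\ln^2(8K)\ln(40T).
\]
For every randomized algorithm there is a distribution over convex $1$-Lipschitz functions from $X$ to $[0,1]$ with the following properties.
\begin{enumerate}
\item Some $x^*\in X$ has $\Prob(f(x^*,\xi)>0)\le\alpha/(2K)$. In particular, $V^*_{\alpha/K}=0$.
\item With probability at least $0.9$, every action $x_1,\dots,x_T$ has $\Prob_\xi(f(x_t,\xi)>\epsilon)\ge1.2\,\alpha$. On this event $V_\alpha(x_t)>\epsilon$ for all $t$, and so $\bar{\mathcal R}^K_T>\epsilon$.
\item If $T\ge200K/\alpha$, then $\mathcal R^K_T>\epsilon$ with probability at least $0.8$.
\end{enumerate}
\end{theorem}

A final recommendation can be treated as one more action. Hence, if $K\le\min\{d,1/\epsilon\}/\ln^4(d/\epsilon)$, then achieving \eqref{eq:goal} takes a number of rounds that is superpolynomial in $d/\epsilon$. The theorem holds even if the player knows that the optimal value is $0$. It therefore also shows that the charge per failure in Theorem \ref{thm:mistake} is optimal up to logarithms. We make no such claim for the additive term $d^3$ or for the powers of $L$.

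This loss in the risk level is caused by the feedback. If whole functions are observed, $K=4$ is achievable from $\tilde O(d/\alpha)$ samples, though not efficiently. It suffices to minimize the empirical $\VaR_{\alpha/2}$ over the finite set of Lemma \ref{lem:net} and apply Chernoff bounds.

In the construction, most nonzero functions decrease gently along a hidden direction and a few increase steeply along it. We add an exponential random variable to the loss. Above a common floor, a mixture of shifted exponential laws is again a shifted exponential law. This lets the two effects cancel in distribution at every point that the player is likely to try. The details are in the appendix.

\section{Extension to More General Risk Measures}

For a probability measure $\nu$ on $(0,1)$ define
\[
\rho(x):=\int V_u(x)\,d\nu(u),\qquad \rho^K(x):=\int V_{u/K}(x)\,d\nu(u).
\]
The first is a distortion risk measure of the loss at $x$. The second is the same measure applied to the worst $1/K$ fraction of outcomes. The mixtures of CVaRs treated in \cite{CX} correspond to measures $\nu$ with a nonincreasing density. We place no restriction on $\nu$, so trimmed means and inverse S-shaped probability weightings are included.

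Choose $\alpha\le1/2$ with $\nu((0,\alpha))\le\epsilon/2$, and let $J=\lceil\log_2(1/\alpha)\rceil$. Put $\nu_j=\nu([2^{-j},2^{1-j}))$ for $1\le j<J$, and $\nu_J=\nu((0,2^{1-J}))$. As in \cite{CX}, we introduce one threshold variable per risk level. In each round, however, we test only one threshold. Let $\alpha'=1/(2^{J+1}-2)$, and let the player draw an independent index $I\in\{1,\dots,J\}$ with $\Prob(I=j)=\alpha'2^j$. For $(x,z)\in X\times[0,1]^J$ define
\[
\mathcal G(x,z):=\sum_{j=1}^J\nu_jz_j+[f(x,\xi)-z_I]_+ .
\]
This is a random convex function with values in $[0,2]$, and one play of $x$ reveals its value. Algorithm 3 rescales $[0,1]^J$ to $[-1,1]^J$ and runs Algorithm 2 on $\mathcal G/2$ with inputs $(\alpha',\epsilon/4,\delta)$. It returns the first component $\hat x$ of the output.

\begin{theorem}\label{thm:general}
There is $K=\tilde O(\min\{d,1/\epsilon\})$ such that Algorithm 3 returns after $\tilde O(d^3/\alpha)$ rounds and, with probability at least $1-\delta$,
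\[
\rho(\hat x)\le\inf_{x\in X}\rho^K(x)+\epsilon .
\]
\end{theorem}

The proof is in the appendix. Since $\nu$ may be a point mass, Theorem \ref{thm:lower} shows that this factor is optimal for the class, up to logarithms.

\begin{thebibliography}{99}

\bibitem{AFHKR} A.~Agarwal, D.~P. Foster, D.~Hsu, S.~M. Kakade, and A.~Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM Journal on Optimization}, 23(1):213--240, 2013.

\bibitem{BJLR} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem{BLE} S.~Bubeck, Y.~T. Lee, and R.~Eldan. Kernel-based methods for bandit convex optimization. In \emph{STOC}, 2017.

\bibitem{CC} G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming}, 102:25--46, 2005.

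\bibitem{CX} A.~Rivera Cardoso and H.~Xu. Risk-averse stochastic convex bandit. arXiv:1810.00737, 2018.

\bibitem{CMZ} A.~Cassel, S.~Mannor, and A.~Zeevi. A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380, 2018.

\bibitem{FKM} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem{FHLM} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~J. Mayo. Online Newton method for bandit convex optimisation. In \emph{COLT}, 2024.

\bibitem{LG} T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex optimisation. In \emph{COLT}, 2023. arXiv:2302.05371.

\bibitem{LV} J.~C.~H. Lee and P.~Valiant. Optimizing star-convex functions. In \emph{FOCS}, 2016. arXiv:1511.04466.

\bibitem{NS} A.~Nemirovski and A.~Shapiro. Convex approximations of chance constrained programs. \emph{SIAM Journal on Optimization}, 17(4):969--996, 2006.

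\bibitem{NDLJ} Q.~P. Nguyen, Z.~Dai, B.~K.~H. Low, and P.~Jaillet. Value-at-risk optimization with Gaussian processes. arXiv:2105.06126, 2021.

\bibitem{RH} N.~Rajaraman and Y.~Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

\bibitem{RL} A.~Risteski and Y.~Li. Algorithms and matching lower bounds for approximately-convex optimization. In \emph{NIPS}, 2016.

\bibitem{cubic} Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. Preprint, arXiv:2612.49284.

\bibitem{TGP} L.~Torossian, A.~Garivier, and V.~Picheny. X-armed bandits: optimizing quantiles, CVaR and other risks. arXiv:1904.08205, 2019.

\bibitem{YN} J.~Y. Yu and E.~Nikolova. Sample complexity of risk-averse bandit-arm selection. In \emph{IJCAI}, 2013.

\end{thebibliography}

\newpage
\begin{appendices}

\section{More Preliminaries}

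\subsection{Tail Bounds}
For $Z\sim N(0,I_d)$ and $a\in\R^d$ we have $\Prob(\ip aZ>\|a\|\sqrt L)\le e^{-L/2}$. A union bound over the coordinates gives $\Prob(\|Z\|^2>dL)\le2de^{-L/2}$.

If $u$ is uniform on the unit sphere and $0\le t<1$, then $\Prob(|\ip ua|>t\|a\|)\le2e^{-dt^2/2}$ \cite[Lemma 2.2]{Ball}.

We use the following Chernoff bounds for a binomial variable $Y$. If $\E Y\le b$, then $\Prob(Y\ge2b)\le e^{-b/3}$. If $\E Y\ge b$ and $0<t<1$, then $\Prob(Y\le(1-t)b)\le e^{-t^2b/2}$.

\subsection{Bounded Convex Functions}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
The perspective of a convex function is convex. So $\Gamma(y,s):=sg(y/s)+(s-1)/\theta$ is jointly convex on the convex set $\{(y,s):s\ge\pi(y)\}$.

Fix $y$ and write $\pi=\pi(y)$. The function $s\mapsto sg(y/s)$ is defined and convex on $[(1-\theta)\pi,\infty)$. Since $0\le g\le1$, its chord between $(1-\theta)\pi$ and $\pi$ has slope at least $-1/\theta$. The same then holds for every chord to the right of $\pi$. Hence $\Gamma(y,\cdot)$ is nondecreasing on $[\pi,\infty)$, and $\bar g(y)=\min_{s\ge\pi(y)}\Gamma(y,s)$ is convex.

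Since $(1-\theta)X\supseteq\frac12\mathbb B$, we have $\bar g(y)\le(1+1/\theta)\max\{1,2\|y\|\}$. A convex function on $\R^d$ with this growth has all its subgradients bounded by $2(1+1/\theta)\le3/\theta$. The remaining claims are immediate from the definition.
\end{proof}

\begin{lemma}\label{lem:net}
For $\theta\in(0,1)$ there is a set $\mathcal N\subset X$ of size at most $(3r/\theta)^d$ with the following property. For every $x\in X$ there is $x'\in\mathcal N$ such that $f(x')\le f(x)+\theta$ for all convex $f:X\to[0,1]$.
\end{lemma}

\begin{proof}
Take a maximal $\theta$-separated subset of $(1-\theta)X$. Comparing volumes bounds its size by $(1+2r/\theta)^d$. Given $x$, some $x'$ in this set equals $(1-\theta)x+\theta e$ with $e\in\mathbb B\subseteq X$. Then $f(x')\le(1-\theta)f(x)+\theta f(e)\le f(x)+\theta$.
\end{proof}

\subsection{The Gaussian Inequality}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
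We regard $\ell$ as a Lipschitz function of $Z$. Put $Q=e^{L/100}$ and $s=\ip wZ$. Applying \eqref{eq:ibp} with $a(Z)=(1+\lambda s)w-(1+c)Z$ gives
\[
\E[\ell W]=\E\ip{\nabla\ell}{(1+\lambda s)w-(1+c)Z}.
\]
Let $z_0$ minimize $h$ on $\sqrt L\,\mathbb B$. We have the identity
\[
(1+\lambda s)w-(1+c)Z=(1+\lambda s)(w-Z)+(c-\lambda s)(z_0-Z)-(c-\lambda s)z_0 .
\]
Applying \eqref{eq:ibp} again to the last term, we obtain $\E[\ell W]=\E[U_1+U_2+U_3]$, where
\begin{align*}
U_1&=(1+\lambda s)\ip{\nabla\ell}{w-Z},\\
U_2&=(c-\lambda s)\ip{\nabla\ell}{z_0-Z},\\
U_3&=-\ell\,\big((c-\lambda s)\ip{z_0}{Z}+\lambda\ip w{z_0}\big).
\end{align*}

Let $\mathcal E$ be the event that
\[
|s|\le\|w\|\sqrt L,\qquad |\ip{z_0}Z|\le L,\qquad \|Z\|^2\le dL,\qquad h(Z)\ge h(z_0).
\]
The set $\{h<h(z_0)\}$ is open, convex and disjoint from $\sqrt L\,\mathbb B$. It therefore lies in a half-space at distance $\sqrt L$ from the origin, and has Gaussian measure at most $e^{-L/2}$. Thus $\Prob(\mathcal E^c)\le(2d+5)e^{-L/2}\le7Qe^{-L/2}$.

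On $\mathcal E$ we have $|\lambda s|\le c$. We also have $h(Z)\le h(w)+Q\|Z-w\|\le3Q^2<e^L-1$. So the truncation in $\ell$ is inactive, and $\nabla\ell=\nabla h/(1+h)$ almost everywhere on $\mathcal E$. Convexity of $h$ gives
\[
\ip{\nabla\ell}{w-Z}\le\frac{h(w)-h(Z)}{1+h(Z)}\le h(w)-\frac m2,
\qquad
\ip{\nabla\ell}{z_0-Z}\le\frac{h(z_0)-h(Z)}{1+h(Z)}\le0 .
\]
Note also that $\ell\le\min\{h(Z),L\}\le Lm$ and $\lambda|\ip w{z_0}|\le c$. Therefore, on $\mathcal E$,
\[
U_1\le(1+c)h(w)-\frac{1-c}2\,m,\qquad U_2\le0,\qquad U_3\le Lm(2cL+c)\le\frac{3m}{\sqrt L}.
\]

It remains to bound the contribution of $\mathcal E^c$. We have $\|\nabla\ell\|\le Q$ and $\ell\le L\le Q$. The variable $\lambda s$ is a centered Gaussian with variance at most $1$, and $(\E\|Z\|^4)^{1/4}=O(\sqrt d)$. Hence $(\E U_i^2)^{1/2}=O(Q^2)$ for each $i$. By Cauchy--Schwarz, $\E[|U_i|\mathbf 1_{\mathcal E^c}]=O(Q^{5/2}e^{-L/4})=O(e^{-L/5})$. Finally, $\E[m\mathbf 1_{\mathcal E}]\ge\E[m]-\Prob(\mathcal E^c)$. Altogether,
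\[
\E[\ell W]\le(1+c)h(w)-\Big(\frac{1-c}2-\frac3{\sqrt L}\Big)\E[m]+O(e^{-L/5}),
\]
which implies the claim for large $L$.
\end{proof}

\section{Analysis of Algorithm 1}

We first bound the change of a potential in one round, then analyze one phase, and finally count the phases.

Let $\mathcal F_t$ contain everything that happened before round $t$, together with $f_t$. Write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Fix $x\in X$, and define
\[
x^\circ:=(1-\theta)x,\qquad a_t:=\min\{h_t(x^\circ),RL\},\qquad m_t:=\min\{h_t(y_t),1\}.
\]
Note that $a_t$ is $\mathcal F_t$-measurable. Convexity gives $f_t(x^\circ)\le f_t(x)+\theta$, so $h_t(x^\circ)\le2[f_t(x)-v]_+/\epsilon$. Since $RL=dL^5$,
\begin{equation}\label{eq:cost}
A:=\sum_{t=1}^Ta_t\le2C_T(x).
\end{equation}
By Lemma \ref{lem:ext}, $h_t$ is convex, nonnegative and $G$-Lipschitz with $G:=12/\epsilon^2$. If round $t$ is a mistake, then $h_t(y_t)\ge g_t(x_t)/\theta>1$, and so $m_t=1$.

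With $c=L^{-5/2}$ and $\beta:=(1+c)/\lambda$, the potential is
\[
\Phi(\mu,P):=\|P^{1/2}(x^\circ-\mu)\|^2-\beta\ln\det P .
\]
In the next two lemmas, $(\mu,P)$ is the state at the start of round $t$, and $(\mu^+,P^+)$ is the updated state before any reset.

\begin{lemma}\label{lem:step}
Let $w=P^{1/2}(x^\circ-\mu)$. If $\|w\|\le R$, then
\[
\E_t[\Phi(\mu^+,P^+)]-\Phi(\mu,P)\le\eta\Big(3a_t-\frac12\E_t[m_t]\Big)+\frac2T .
\]
\end{lemma}

\begin{proof}
Write $Z=Z_t$, $\ell=\ell_t$, $s=\ip wZ$ and $q=\|Z\|^2$.

The quadratic $y\mapsto\|\tilde P^{1/2}(y-\tilde\mu)\|^2+\gamma\|y\|^2$ is nonnegative, has Hessian $2P^+$, and is minimized at $\mu^+$. It therefore dominates $\|(P^+)^{1/2}(y-\mu^+)\|^2$. Since $\gamma\|x^\circ\|^2\le1/T$ and $P^+\succeq\tilde P$,
\[
\Phi(\mu^+,P^+)\le\Phi(\tilde\mu,\tilde P)+1/T .
\]
Next, $P^{1/2}(x^\circ-\tilde\mu)=w+\eta\ell Z$, so
\begin{align*}
\|\tilde P^{1/2}(x^\circ-\tilde\mu)\|^2
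&=(1-\kappa\ell)\|w+\eta\ell Z\|^2+\kappa\ell(s+\eta\ell q)^2\\
&\le\|w\|^2+2\eta\ell s+\kappa\ell(s^2-\|w\|^2)+\eta^2\ell^2q+2\kappa\eta\ell^2s(q-1)+\kappa\eta^2\ell^3q^2 .
\end{align*}
Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$,
\begin{align*}
\ln\det\tilde P-\ln\det P&=(d-1)\ln(1-\kappa\ell)+\ln\big(1+\kappa\ell(q-1)\big)\\
&\ge\kappa\ell(q-d)-\kappa^2\ell^2(d+q^2).
\end{align*}
We have $\kappa=2\eta\lambda$, $\beta\kappa=2\eta(1+c)\le4\eta$ and $\eta\ell\le1$. Combining the three displays gives
\begin{equation}\label{eq:expand}
\Phi(\mu^+,P^+)-\Phi(\mu,P)\le2\eta\,\ell W+\eta\,\ell^2U+1/T,
\end{equation}
where $W$ is as in Theorem \ref{thm:gauss} and $U:=\eta q+2\kappa|s|(q+1)+5\kappa(d+q^2)$.

\emph{The second-order term.} Recall that $\kappa=2/(R^2L^3)$ and $dL=R/L^3$. If $q\le dL$ and $|s|\le R\sqrt L$, then
\[
U\le L^{-3}+8L^{-11/2}+20L^{-9}\le2L^{-3}.
\]
These conditions fail with probability at most $(2d+2)e^{-L/2}$, and $\E_t[U^2]=O(1)$. Since $\ell^2\le L^2m_t$, Cauchy--Schwarz gives
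\begin{equation}\label{eq:second}
\E_t[\ell^2U]\le\frac2L\E_t[m_t]+e^{-L/8}.
\end{equation}

\emph{The first-order term.} We bound it in two ways. Let $h(z)=h_t(\mu+P^{-1/2}z)$. This function is $(G/\sqrt\gamma)$-Lipschitz, and $h(w)=h_t(x^\circ)\le2/\epsilon$. For large $C_0$, the numbers $d$, $R$, $2/\epsilon$ and $G/\sqrt\gamma$ are all at most $e^{L/100}$. Also $\lambda\|w\|\le L^{-3}$. So Theorem \ref{thm:gauss} gives
\[
2\E_t[\ell W]\le3h_t(x^\circ)-\tfrac45\E_t[m_t]+2e^{-L/8}.
\]
On the other hand, $0\le\ell\le L$ and $W\le|s|+\lambda s^2+2d$. Hence
\[
2\E_t[\ell W]\le2L(R+\lambda R^2+2d)\le\tfrac52RL\le3RL-\tfrac45\E_t[m_t].
\]
Together these give $2\E_t[\ell W]\le3a_t-\frac45\E_t[m_t]+2e^{-L/8}$. We substitute this and \eqref{eq:second} into \eqref{eq:expand}. The lemma follows because $2/L\le3/10$ and $3e^{-L/8}\le1/T$.
\end{proof}

The next lemma shows that the inverse covariance grows only polynomially.

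\begin{lemma}\label{lem:trace}
$\E_t\sqrt{\tr P^+}\le\sqrt{\tr P}+G+\sqrt d$.
\end{lemma}

\begin{proof}
We have $\tr P^+=\tr P+\kappa\ell_t(Z_t^\top PZ_t-\tr P)+\gamma d$. Write $\ell_t=\psi(\mu+P^{-1/2}Z_t)$, where $\psi=\min\{\ln(1+h_t),L\}$ is $G$-Lipschitz. By \eqref{eq:ibp} with $a(Z)=PZ$,
\[
\E_t[\ell_t(Z_t^\top PZ_t-\tr P)]=\E_t\ip{\nabla\psi(y_t)}{P^{1/2}Z_t}\le G\sqrt{\tr P}.
\]
Since $\kappa,\gamma\le1$, it follows that $\E_t[\tr P^+]\le(\sqrt{\tr P}+G+\sqrt d)^2$. Jensen's inequality completes the proof.
\end{proof}

Let $B:=R^3/20$. Call a phase \emph{complete} if it contains $M$ mistakes. Call it \emph{unlucky} if it is complete and the sum of $a_t$ over its rounds is at most $B$.

\begin{lemma}\label{lem:phase}
Suppose that a phase starts in round $t_0\le T$. Conditionally on $\mathcal F_{t_0}$, it is unlucky with probability at most $1/4$.
\end{lemma}

\begin{proof}
All expectations are conditional on $\mathcal F_{t_0}$. Let $(\mu_t,P_t)$ be the state at the start of round $t$, ignoring the reset that ends this phase. Let $w_t=P_t^{1/2}(x^\circ-\mu_t)$. Let $\sigma$ be the first $t\ge t_0$ at which one of the following holds:
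\begin{enumerate}
\item[(i)] $\|w_t\|>R$;
\item[(ii)] rounds $t_0,\dots,t-1$ contain $M$ mistakes;
\item[(iii)] $t=T+1$;
\item[(iv)] $t\le T$ and $a_{t_0}+\dots+a_t>B$.
\end{enumerate}
Each condition is $\mathcal F_t$-measurable, so $\sigma$ is a bounded stopping time. Lemma \ref{lem:step} applies in all rounds $t_0\le t<\sigma$, and the $a_t$ in those rounds sum to at most $B$. Also $\|w_{t_0}\|^2=\gamma\|x^\circ\|^2\le1$. Summing the lemma shows that
\[
Y:=\|w_\sigma\|^2+\frac\eta2\sum_{t=t_0}^{\sigma-1}m_t
\qquad\text{satisfies}\qquad
\E[Y]\le3+3\eta B+\beta\,\E\Big[\ln\frac{\det P_\sigma}{\gamma^d}\Big].
\]
Summing Lemma \ref{lem:trace} gives $\E\sqrt{\tr P_\sigma}\le(T+1)(G+\sqrt d)$. Since $\ln\det P\le2d\ln\sqrt{\tr P}$, Jensen's inequality yields, for large $C_0$,
\[
\E\Big[\ln\frac{\det P_\sigma}{\gamma^d}\Big]\le2d\ln\big((T+1)(G+\sqrt d)\big)+d\ln(Tr^2)\le\frac{dL}{100}.
\]
As $\beta dL\le2R^2$, we conclude that $\E[Y]\le3+\frac3{20}R^2+\frac1{50}R^2\le R^2/4$.

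If the phase is unlucky, neither (iii) nor (iv) holds in any of its rounds, and (ii) holds right after its last round. So (i) or (ii) holds at time $\sigma$. In both cases $Y\ge R^2$, because $\eta M/2=R^2$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mistake}]
Let $I_j=1$ if the $j$-th phase exists and is unlucky, and $I_j=0$ otherwise. By Lemma \ref{lem:phase}, $\E[3^{I_j}\mid I_1,\dots,I_{j-1}]\le3/2$. So $(2/3)^j3^{I_1+\dots+I_j}$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$.

Let $J$ be the number of complete phases. At most $A/B$ of them are not unlucky. On the event above we therefore have $2^J3^{-A/B}\le1/\delta$, and so $J\le2A/B+\log_2(1/\delta)$. Since $N_T\le M(J+1)$ and $M/B=40$,
\[
N_T\le80A+M\log_2(2/\delta).
\]
The first claim follows from \eqref{eq:cost} and $M=2d^3L^{12}$. The algorithm does not depend on $\delta$, so we may integrate this tail bound. This gives $\E[N_T-80A]\le M(1+1/\ln2)\le3M$, which implies the second claim.
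\end{proof}

\section{Analysis of Algorithm 2}

\begin{proof}[Proof of Theorem \ref{thm:var}]
The number of rounds is $SS'(n+n')=\tilde O(d^3/\alpha)$.

Consider a bisection step with tolerance $v$, conditionally on the past. Put $p(x)=\Prob(f(x,\xi)>v+\epsilon/2)$. Suppose that $v>V^*_{\alpha/K_1}$. By \eqref{eq:var}, some $x$ has $\Prob(f(x,\xi)>v)\le\alpha/K_1$. For each run of Algorithm 1 in this step, Theorem \ref{thm:mistake} gives
\[
\frac{\E[N_n]}n\le160\min\{2/\epsilon,dL^5\}\frac\alpha{K_1}+\frac{6d^3L^{12}}n\le\frac\alpha8 .
\]
Since $x_t$ is independent of $\xi_t$, the left side is the expected value of $p$ at the candidate. By Markov's inequality, each candidate has $p\le\alpha/4$ with probability at least $1/2$. The $S'$ runs are independent, so some candidate has $p\le\alpha/4$ except with probability $2^{-S'}\le\delta/(2S)$.

For any $v$, the Chernoff bounds show that a candidate with $p\le\alpha/4$ is rejected with probability at most $e^{-\alpha n'/12}$. A candidate with $p>\alpha$ is accepted with probability at most $e^{-\alpha n'/8}$. Both probabilities are at most $\delta/(2SS')$.

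By a union bound, with probability at least $1-\delta$, every step with $v>V^*_{\alpha/K_1}$ accepts a candidate, and every accepted candidate has $p\le\alpha$. On this event the algorithm maintains
\[
v_-\le V^*_{\alpha/K_1}\qquad\text{and}\qquad V_\alpha(\hat x)\le v_++\epsilon/2 .
\]
At the end $v_+-v_-\le\epsilon/2$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Let $n_0=\tilde O(d^3/\alpha)$ be the number of rounds before the algorithm returns. Both regrets are at most $1$, so we may assume $T\ge n_0$. Put $\alpha_0=\alpha/(4K_1)=2\alpha/K$ and $v^*=V^*_{\alpha_0}$. By Theorem \ref{thm:var}, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:commit}
V_{\alpha/4}(\hat x)\le v^*+\epsilon/2 .
\end{equation}
We have $V_\alpha(\hat x)\le V_{\alpha/4}(\hat x)$ and $v^*\le V^*_{\alpha/K}$. So \eqref{eq:commit} implies $\bar{\mathcal R}^K_T\le\epsilon/2+n_0/T$.

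For the regret, let
\[
T_0:=\max\Big\{\frac{2n_0}\alpha,\ \frac{12}{\alpha_0}\Big(d\ln\frac{6r}\epsilon+\ln\frac3\delta\Big)\Big\}=\tilde O\Big(\frac{d^3}{\alpha^2}\Big).
\]
If $T<T_0$, then $\mathcal R^K_T\le1\le T_0/T$. Suppose that $T\ge T_0$. Given \eqref{eq:commit}, each loss after round $n_0$ exceeds $v^*+\epsilon/2$ with probability at most $\alpha/4$. Except with probability $e^{-\alpha T/12}\le\delta/3$, the total number of losses above this value is at most $n_0+\alpha T/2\le\alpha T$. In that case
\[
\VaR_\alpha[\{f_t(x_t)\}_{t=1}^T]\le v^*+\epsilon/2 .
\]

Now take $\mathcal N$ from Lemma \ref{lem:net} with $\theta=\epsilon/2$. Every $x'\in\mathcal N$ has $V_{\alpha_0}(x')\ge v^*$, so $\Prob(f(x',\xi)\ge v^*)\ge\alpha_0$ by \eqref{eq:var}. Except with probability $|\mathcal N|e^{-\alpha_0T/8}\le\delta/3$, every $x'\in\mathcal N$ has $f_t(x')\ge v^*$ in more than $\alpha_0T/2=\alpha T/K$ rounds. By Lemma \ref{lem:net}, every $x\in X$ then satisfies
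\[
\VaR_{\alpha/K}[\{f_t(x)\}_{t=1}^T]\ge v^*-\epsilon/2 .
\]
The last two displays give $\mathcal R^K_T\le\epsilon$.
\end{proof}

\section{Proof of the Lower Bound}

The notation in this section is independent of that in the previous two. Set
\[
q=\frac1{8K},\qquad \tau=\frac1{64\ln(1/q)},\qquad D=\frac1{16q\tau^2}=2^{11}K\ln^2(8K),\qquad H=\ln(40T).
\]
Then $\tau\le1/16$ and $H\ge3$. The hypothesis of Theorem \ref{thm:lower} reads $\min\{d,1/\epsilon\}\ge16DH$. We build the instance on $\sqrt D\,\mathbb B$ and rescale it at the end.

\subsection{The Construction}

Let $\Lambda(s):=\ln(1-q+qe^{\tau s})$, which lies between $0$ and $\tau s$. Define $p(s):=s^2/(16D)-\Lambda(s)$ on $[-2,2]$, and extend $p$ to $\R$ by its tangent lines at $\pm2$.

\begin{lemma}\label{lem:p}
The function $p$ is convex and $\frac14$-Lipschitz, with $p(0)=0$ and $p(D)\le\ln q$.
\end{lemma}

\begin{proof}
Let $\chi(s)=qe^{\tau s-\Lambda(s)}$, so that $\Lambda'=\tau\chi$ and $\Lambda''=\tau^2\chi(1-\chi)$. On $[-2,2]$ we have $|\tau s-\Lambda(s)|\le1/8$, and hence $q/2\le\chi\le2q$. On this interval, therefore,
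\[
p''\ge\frac1{8D}-2q\tau^2=0,\qquad\qquad p'\ge-\frac1{4D}-2q\tau\ge-\frac14,
\]
\[
p'\le\frac1{4D}-\frac{q\tau}2=\frac{1/4-2\ln(1/q)}D\le-\frac{\ln(1/q)}D .
\]
The extension preserves convexity and both bounds on $p'$. Integrating the upper bound from $0$ to $D$ gives the last claim.
\end{proof}

Fix a unit vector $u$. For $x\in\sqrt D\,\mathbb B$ write $s=\sqrt D\ip ux$ and $x_\perp=x-\ip ux u$, so that $\|x\|^2=\|x_\perp\|^2+s^2/D$. Call $x$ \emph{typical} if $|s|\le\|x\|$. Define
\begin{align*}
n(x)&:=\max\{\ip ex:\ \|e\|\le1,\ \ip eu\le D^{-1/2}\},\\
b(x)&:=H\,[n(x)^2-1]_+,\\
a_i(x)&:=\tfrac1{16}\|x_\perp\|^2+p(s)+i\tau s-\tfrac38,\qquad i\in\{0,1\}.
\end{align*}
The function $n$ is convex and $1$-Lipschitz, with $0\le n(x)\le\|x\|$. It equals $\|x\|$ at typical points, and $n(\sqrt Du)=1$.

Let $I$ be Bernoulli with mean $q$, and let $Y$ be an independent exponential variable with mean $1$. The random function is
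\[
\phi(x):=\max\big\{b(x),\ a_I(x)+\min\{Y,H\}\big\}.
\]

\begin{lemma}\label{lem:phi}
On $\sqrt D\,\mathbb B$, the function $\phi$ is convex and $2H\sqrt D$-Lipschitz, with values in $[0,DH]$. Moreover:
\begin{enumerate}
\item $\Prob(\phi(\sqrt Du)>0)\le2q$.
\item There are laws $Q_x$, not depending on $u$, such that for every typical $x$ the law of $\phi(x)$ is within total variation distance $e^{-H}$ of $Q_x$.
\item $\Prob(\phi(x)>1/8)\ge0.6$ for every typical $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $b$ is convex and $2H\sqrt D$-Lipschitz, with values in $[0,DH]$. By Lemma \ref{lem:p}, each $a_i$ is convex and $\sqrt D$-Lipschitz, and
\begin{equation}\label{eq:ai}
a_i(x)\le\|x\|^2/16+|s|/2 .
\end{equation}
In particular $a_i+H\le D+H\le DH$. This proves the first sentence.

At the point $\sqrt Du$ we have $b=0$ and $a_0\le p(D)\le\ln q$. So $\phi>0$ there only if $I=1$ or $Y>\ln(1/q)$. This proves part 1.

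Now let $x$ be typical, so that $b(x)=H[\|x\|^2-1]_+$. Suppose first that $\|x\|>2$. By \eqref{eq:ai},
\[
a_i(x)+H\le\Big(\frac12+\frac H4\Big)\|x\|^2\le\frac34H\|x\|^2\le b(x).
\]
Hence $\phi(x)=H(\|x\|^2-1)>1/8$. Parts 2 and 3 hold with $Q_x$ the point mass at this value.

Suppose next that $\|x\|\le2$. Then $|s|\le2$, and
\[
a_i(x)=\tfrac1{16}\|x\|^2-\tfrac38+i\tau s-\Lambda(s)\in[-\tfrac12,0].
\]
Let $\phi^\infty(x)=\max\{b(x),a_I(x)+Y\}$, which differs from $\phi(x)$ with probability at most $e^{-H}$. It is always at least $b(x)$. For $y\ge b(x)$ we have $y\ge a_i(x)$ for both $i$, so the definition of $\Lambda$ gives
\begin{equation}\label{eq:cancel}
\Prob(\phi^\infty(x)>y)=(1-q)e^{a_0(x)-y}+qe^{a_1(x)-y}=\exp\big(\tfrac1{16}\|x\|^2-\tfrac38-y\big).
\end{equation}
Thus $\phi^\infty(x)$ has the same law as $\max\{H[\|x\|^2-1]_+,\ \frac1{16}\|x\|^2-\frac38+Y\}$. We take this law as $Q_x$, which proves part 2.

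Part 3 is trivial if $b(x)>1/8$. Otherwise, $a_i(x)+H>1/8$ shows that $\phi(x)>1/8$ exactly when $\phi^\infty(x)>1/8$. By \eqref{eq:cancel}, this has probability at least $e^{-1/2}>0.6$.
\end{proof}

\subsection{Hiding the Direction}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\zeta$ be an independent Bernoulli variable with mean $2\alpha$. For $x\in\mathbb B$ and $\xi=(\zeta,I,Y)$ define
\[
f(x,\xi):=\frac{\zeta\,\phi(\sqrt Dx)}{2DH}.
\]
By Lemma \ref{lem:phi}, this function is convex and $1$-Lipschitz, with values in $[0,1]$. The point $x^*=u$ has $\Prob(f(x^*,\xi)>0)\le4q\alpha=\alpha/(2K)$. This proves the first claim.

Typicality is invariant under scaling, and $\epsilon\le1/(16DH)$. So every typical $x\in\mathbb B$ has $\Prob(f(x,\xi)>\epsilon)\ge1.2\,\alpha$. For the second claim it suffices to find $u$ such that, with probability at least $0.9$, all actions are typical.

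Consider a reference environment that answers an action $x$ with $\zeta\phi'/(2DH)$, where $\zeta$ and $\phi'\sim Q_{\sqrt Dx}$ are drawn afresh in each round. The actions of the algorithm in this environment do not depend on $u$. For uniformly random $u$, each of them is atypical with probability at most $2e^{-d/(2D)}\le2e^{-H}$. So there is a fixed $u$ for which the reference run contains an atypical action with probability at most $2Te^{-H}=1/20$.

For this $u$, couple the true run with the reference run, using the same internal randomness. As long as the histories agree and the current action is typical, Lemma \ref{lem:phi} lets us make the next observations equal except with probability $e^{-H}$. Hence all actions of the true run are typical with probability at least $1-\frac1{20}-\frac1{40}>0.9$.

For the third claim, let $\iota_t=1$ if $x_t$ is atypical or $f_t(x_t)>\epsilon$, and let $\iota_t=0$ otherwise. Given the past, $\iota_t=1$ with probability at least $1.2\,\alpha$. So $\sum_t\iota_t$ stochastically dominates a binomial variable with mean $1.2\,\alpha T$, and it exceeds $\alpha T$ except with probability $e^{-\alpha T/60}$. Also, $f_t(x^*)>0$ in at most $\alpha T/K$ rounds, except with probability $e^{-\alpha T/(6K)}$. When $T\ge200K/\alpha$, these two probabilities sum to less than $0.1$. If both events hold and all actions are typical, then
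\[
\VaR_\alpha[\{f_t(x_t)\}_{t=1}^T]>\epsilon\qquad\text{and}\qquad\VaR_{\alpha/K}[\{f_t(x^*)\}_{t=1}^T]=0 .
\]
This happens with probability at least $0.8$.
\end{proof}

\section{Analysis of Algorithm 3}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The rescaled domain has dimension $d+J$. It contains the unit ball and lies in the ball of radius $r+\sqrt J$. Also $\alpha/4\le\alpha'\le1/2$. By Theorem \ref{thm:var}, the algorithm uses $\tilde O(d^3/\alpha)$ rounds, and with probability at least $1-\delta$ its output $(\hat x,\hat z)$ satisfies
\begin{equation}\label{eq:lift}
\VaR_{\alpha'}[\mathcal G(\hat x,\hat z)]\le\inf_{x,z}\VaR_{\alpha'/K_1}[\mathcal G(x,z)]+\epsilon/2,
\end{equation}
where $K_1=\tilde O(\min\{d,1/\epsilon\})$. We take $K=2JK_1$ and compare each side of \eqref{eq:lift} with the corresponding risk.

For the left side, let $y\ge0$ be the $\VaR_{\alpha'}$ of $[f(\hat x,\xi)-\hat z_I]_+$. The left side of \eqref{eq:lift} equals $\sum_j\nu_j(\hat z_j+y)$. By \eqref{eq:var},
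\[
\sum_{j=1}^J\alpha'2^j\,\Prob\big(f(\hat x,\xi)>\hat z_j+y\big)\le\alpha' .
\]
Each term is at most $\alpha'$, so $V_{2^{-j}}(\hat x)\le\hat z_j+y$ for all $j$. Since $V_u(\hat x)\in[0,1]$ is nonincreasing in $u$, and $2^{-J}\le\alpha$,
\[
\rho(\hat x)\le\sum_j\nu_jV_{2^{-j}}(\hat x)+\nu((0,2^{-J}))\le\VaR_{\alpha'}[\mathcal G(\hat x,\hat z)]+\epsilon/2 .
\]

For the right side, fix $x\in X$ and let $z_j=V_{2^{-j}/(JK_1)}(x)$. Then
\[
\Prob(f(x,\xi)>z_I)\le\sum_{j=1}^J\alpha'2^j\cdot\frac{2^{-j}}{JK_1}=\frac{\alpha'}{K_1},
\]
so $\VaR_{\alpha'/K_1}[\mathcal G(x,z)]\le\sum_j\nu_jz_j$. Every $u$ in the interval that defines $\nu_j$ satisfies $u/K<2^{-j}/(JK_1)$, and hence $z_j\le V_{u/K}(x)$. Therefore $\sum_j\nu_jz_j\le\rho^K(x)$. Combining the two comparisons with \eqref{eq:lift} proves the theorem.
\end{proof}

\end{appendices}

\end{document}
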